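# Sharp Nuisance Rate Conditions for Double Debiased Machine Learning with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax rate for the average dose-response function and its derivatives at a fixed treatment value, when the two nuisance functions are learned from black-box classes. Each class is described by its log-cardinality and a known bound on its approximation error. That error is measured in the standard $L_2$ norm or, uniformly over treatment values, in the partial $L_2$ norm of Colangelo and Lee. We assume bounded outcomes, strict overlap, and Hölder smoothness in the treatment only. The regression, the generalized propensity score and the dose-response function have known and possibly different smoothness orders. In the worst case over classes, our upper and lower bounds agree up to constants.

Suppose all three orders equal $s$, the treatment has dimension $d$, and the classes have log-cardinality $H$ and standard-norm approximation errors $\zeta_\gamma,\zeta_f$. The rate for the dose-response function is then $(n^{-1/2}+\zeta_\gamma\zeta_f+H/n)^{2s/(2s+d)}$. If an unspecified one of these classes is accurate to $n^{-1/2}$ and the other is arbitrary, the oracle rate for the $k$th derivative, $k<s$, can be guaranteed if and only if $H=O(n^{s/(2s-k)})$.

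**Keywords**: Dose-response function, doubly robust inference, minimax lower bound, partial effect.
**JEL Classification**: C14, C21, C55

## 1 Introduction

We determine how accurate machine learning (ML) must be to support inference on the effect of a *continuous* treatment. Let $\gamma(t,x)=\mathbb E[Y|T=t,X=x]$, and let $f(t|x)$ be the conditional density of the treatment, or generalized propensity score (GPS). Under unconfoundedness, $\beta_t=\mathbb E[\gamma(t,X)]$ is the average dose-response function and its first derivative is the partial effect.

Colangelo and Lee (2020; CL hereafter) develop double debiased ML (DML) inference for both objects. Their analysis exposes a difficulty that binary treatments do not have. The bias depends on nuisance errors in a *partial $L_2$ norm*, which holds $T$ at the target value, while guarantees for ML methods usually concern the *standard $L_2$ norm*, which averages over $T$. CL address this mismatch with kernel-weighted learners and a Simulated DML estimator. They also allow one nuisance function to be misspecified, provided that the other converges faster than the estimator of $\beta_t$ itself. Their conditions are sufficient. We find the weakest rate conditions under which any estimator attains the *oracle rate*, the rate of nonparametric regression on $T$ alone.

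Theorem 3.1 gives the minimax rate, without logarithmic losses, for either norm and every derivative below the smoothness order of $\beta$. It assumes bounded outcomes, strict overlap and known Hölder orders in $t$, and takes the worst case over learners with given complexity and approximation error. Three consequences are easiest to state when $\gamma$, $f$ and $\beta$ share the order $s$.

First, suppose only two fitted functions are supplied, with a common standard $L_2$ error. The oracle rate for $\beta_t$ can be guaranteed exactly when that error is $O(n^{-1/4})$, for every $s$ and every treatment dimension. Partial effects need less. With a scalar treatment and $s=3$, the threshold is $n^{-1/5}$ in the standard norm and $n^{-6/35}$ in the partial norm. CL's condition for the same final rate asks for $o(n^{-2/7})$ in the partial norm.

Second, suppose the learners' classes are supplied, with log-cardinality $H$ and standard-norm approximation errors $\zeta_\gamma,\zeta_f$. The rate for $\beta_t$ is
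$$
\left(n^{-1/2}+\zeta_\gamma\zeta_f+H/n\right)^{2s/(2s+d)}. \tag{1.1}
$$

Third, access to the classes lowers the cost of doubly robust inference. One class, correct up to $o(n^{-1/2})$ and with $H=o(\sqrt n)$, is enough for $\beta_t$, and we need not know which class it is. No estimator tolerates $H\gg\sqrt n$ in the worst case. With unequal orders this threshold moves, and it depends on the smoothness in $t$ of the *misspecified* function.

The lower bound perturbs $\gamma$ and $f$ on treatment windows of two different widths. The estimator calibrates a nuisance function on a wide window and then uses it on a narrow one. To make this possible, we calibrate the fit for each unit without looking at that unit's treatment or outcome.

**Related literature:** DML for regular parameters is developed in Chernozhukov et al. (2018). Kennedy et al. (2017), Su, Ura and Zhang (2019), and Zhang and Chen (2025) give sufficient conditions for continuous treatments in norms local to the treatment value. Chernozhukov, Newey and Singh (2023) give mean-square conditions for local functionals. Bonvini and Kennedy (2022) and Kim and Wang (2026) exploit Hölder or kernel structure in the covariates, which we do not assume.

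Lower bounds with black-box fits originate in Balakrishnan, Kennedy and Wasserman (2023); see also Jin and Syrgkanis (2025). The closest results separate approximation error from stochastic error for regular parameters. Building on Gu et al. (2026), Gu (2026) proves that the expression in parentheses in (1.1) is the optimal rate in the partially linear model, with $H/n$ read as the squared stochastic error. Hu and Simchi-Levi (2026) treat two different learners in that model. These results involve neither localization nor smoothness in a treatment.

Several of our tools are borrowed. The mixture argument follows Robins et al. (2009) and its localized form in Kennedy et al. (2024). Balancing against an outcome class appears in Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021). Editing fits at the sample covariates by a minimum-norm program comes from Gu (2026), and correction in successive rounds is familiar from multicalibration (Hébert-Johnson et al., 2018). Smoothing a fit in $t$ is the idea behind CL's simulated estimator and is also used by Klyne and Shah (2023). To our knowledge, the two-window rate and the smoothness-preserving calibration that attains it are new.

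Section 2 describes the model and estimator. Section 3 gives the minimax rate and asymptotic normality. Section 4 treats misspecification, and Section 5 compares conditions. Proofs are collected in the Appendix.

## 2 Setup and estimation

We observe $2n$ i.i.d. copies of $(Y,T,X)$, $n\ge4$, with $|Y|\le1$ and $T\in\mathcal T=[-1,1]^d$. The distribution and dimension of the vector $X$ are unrestricted. For an integer $k\ge0$, the target is
$$
\theta=\partial_{t_1}^k\beta_t\big|_{t=0}.
$$
Thus $k=0$ gives the dose-response function and $k=1$ the partial effect.

Write $|t|=\max_j|t_j|$. For $a>0$, put $m=\lceil a\rceil-1$ and $[u]=\sup_{t\ne t'}|u(t)-u(t')|/|t-t'|^{a-m}$. For $\eta\in(0,1]$ define the Hölder norm
$$
|u|_{a,\eta}=\sum_{|\mu|\le m}\frac{\eta^{|\mu|}}{\mu!}\Big(\sup_{\mathcal T}|\partial^\mu u|+\eta[\partial^\mu u]\Big),
$$
where $|\mu|$ is the order of the multi-index $\mu$. Set $|u|_{0,\eta}=\sup|u|$ and $|u|_a=|u|_{a,1}$. For fixed $a$ these norms are equivalent, and each is submultiplicative by the Leibniz rule.

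**Assumption 2.1 (Overlap and smoothness).** *Fix $0\le s\le\sigma$, $r\ge0$, $\sigma>k$ and $\Lambda\ge2^{d+1}$. For every $x$, (a) $f(\cdot|x)\ge1/\Lambda$; (b) $|\gamma(\cdot,x)|_s\le\Lambda$ and $|f(\cdot|x)|_r\le\Lambda$. Moreover, (c) $|\beta|_\sigma\le\Lambda$.*

When $\sigma=s$, (c) follows from (b). The case $s=r=\sigma$ corresponds to CL's setting. At the other extreme, $s=r=0$ requires only the dose-response function to be smooth. Constants $c,C$, and those implicit in $\asymp$, depend only on $(s,r,\sigma,k,d,\Lambda)$.

For $p\in[2,\infty]$, let $\|u\|_{(p)}$ be the $L_p(\mathcal T)$ norm of $t\mapsto\mathbb E[u(t,X)^2]^{1/2}$. By overlap, $p=2$ is equivalent to the standard $L_2$ norm, and $p=\infty$ to the essential supremum over $t$ of CL's partial norm.

**Assumption 2.2 (Learners).** *Known classes $\mathcal G$ and $\mathcal F$ contain at most $e^{H_\gamma}$ and $e^{H_f}$ measurable functions, with values in $[-1,1]$ and $[1/\Lambda,\Lambda]$ respectively. Here $\log n\le H_\gamma,H_f\le n$. For known $\zeta_\gamma,\zeta_f\in(0,1]$ and $p_\gamma,p_f\in[2,\infty]$,*
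$$
1\wedge\min_{\gamma'\in\mathcal G}\|\gamma-\gamma'\|_{(p_\gamma)}\le\zeta_\gamma,\qquad
1\wedge\min_{f'\in\mathcal F}\|f-f'\|_{(p_f)}\le\zeta_f .
$$

Let $\mathcal P(\zeta_\gamma,\zeta_f)$ be the set of laws satisfying both assumptions. An approximation error of one permits arbitrary misspecification. A single-function class represents a fit from an independent sample. An infinite class enters through a finite net, with $H$ its metric entropy. The members of the classes need not be smooth.

Fix a bounded kernel $K$ supported on $\mathcal T$ with $\int Kg=\partial_{t_1}^kg(0)$ for all polynomials $g$ of degree below $\sigma$. For a bandwidth $h\in(0,1]$, write
$$
K_h(t)=h^{-d-k}K(t/h),\quad \Delta=h^{\sigma-k},\quad W_b=[-b,b]^d,\quad w_a(\delta)=h\vee\delta^{2/(2a+d)}.
$$
Define
$$
\omega_\gamma=\min\{b\in[h,1]:\zeta_\gamma\le b^{s+d/p_\gamma}\},\quad
\bar\zeta_\gamma=\zeta_\gamma\omega_\gamma^{d/2-d/p_\gamma},\quad
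\epsilon_\gamma=\bar\zeta_\gamma\vee\sqrt{H_\gamma/n}. \tag{2.1}
$$
Define $\omega_f,\bar\zeta_f,\epsilon_f$ in the same way from $(r,\zeta_f,p_f,H_f)$, and let $\epsilon=\epsilon_\gamma\wedge\epsilon_f$. In the standard norm, $\epsilon_\gamma=\zeta_\gamma\vee\sqrt{H_\gamma/n}$ is the usual root-mean-square rate of the learner.

An *array* is a collection $u=(u_i)_{i\le n}$ of functions on $\mathcal T$. A function of $(t,x)$ gives the array $u_i=u(\cdot,X_i)$. Put $\|u\|_{n,b}^2=n^{-1}\sum_{i\le n}\int_{W_b}u_i^2$ and $\|u\|_n=\|u\|_{n,1}$. Ties in the convex programs below are broken by the smallest $L_2$ norm on $\mathcal T$.

**Estimation procedure:**

**Step 1.** (Smoothing and fitting) For each $\gamma'\in\mathcal G$ and each $x$, replace $\gamma'(\cdot,x)$ by the nearest element of $\{u:|u|_s\le\Lambda\}$ in $L_2(W_{\omega_\gamma})$. Treat $\mathcal F$ likewise, using $\{u\ge1/\Lambda:|u|_r\le\Lambda\}$ and $W_{\omega_f}$. Call the resulting classes $\mathcal G^\circ,\mathcal F^\circ$. Consider the criteria
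$$
\sum_{i>n}\mathbf 1\{T_i\in W_b\}\big(Y_i-\gamma'(T_i,X_i)\big)^2,\qquad
\sum_{i>n}\Big\{\int_{W_b}f'(t|X_i)^2dt-2\cdot\mathbf 1\{T_i\in W_b\}f'(T_i|X_i)\Big\}.
$$
Let $\hat\gamma$ minimize the first over $\mathcal G^\circ$ with $b=w_s(\epsilon_\gamma)$. Let $\hat f$ minimize the second over $\mathcal F^\circ$ with $b=w_r(\epsilon_f)$. Let $\check f$ minimize the second over $\mathcal F$ with $b=w_s(\epsilon)$.

**Step 2.** (Test functions) If $w_a(\epsilon)=h$, let $\Pi_a$ be multiplication by the indicator of $W_h$. Otherwise let it be the $L_2(\mathcal T)$ projection onto polynomials of degree below $a$ times the indicator of $W_{w_a(\epsilon)}$. For $a=0$ this space is $\{0\}$.

The set $\Psi_f$ contains the uniform density $\psi_0$ on $W_{w_r(\epsilon)}$. If $H_\gamma\le n\epsilon^2$, it also contains the arrays $\Pi_r[K_h(\gamma'-\hat\gamma)]$, $\gamma'\in\mathcal G^\circ$. The set $\Psi_\gamma$ consists of the arrays $\Pi_s[K_h(f'/\hat f-1)]$, $f'\in\mathcal F^\circ$, if $H_f\le n\epsilon^2$, and is empty otherwise. For each test function put
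$$
\bar\psi=\psi\,\mathbf 1\{|\psi|\le\|\psi\|_n/\epsilon\},\qquad \tau(\psi)=\epsilon\|\psi\|_n+\Delta .
$$

**Step 3.** (Calibration) Let $\eta=1/(2\Lambda^2)$, $q=1-\eta$ and $L=\lceil\log n/\log(1/q)\rceil$. Start from $R_0=\{1,\dots,n\}$. In round $\ell=0,\dots,L-1$, draw each unit of $R_\ell$ independently with probability $\nu_\ell=(\ell+2)^{-2}$. Let $I_\ell$ be the drawn units and $R_{\ell+1}=R_\ell\setminus I_\ell$. With $\pi_\ell=\prod_{j<\ell}(1-\nu_j)\ge1/2$, define
$$
\langle u\rangle_\ell=\frac1{n\pi_\ell}\sum_{i\in R_\ell}\int_{\mathcal T}u_i(t)\,dt .
$$
Let $\hat m_\ell(\psi)=(n\pi_\ell\nu_\ell)^{-1}\sum_{i\in I_\ell}\xi_{\ell i}$, where
$$
\xi_{0i}=\int\bar\psi_i-\frac{\bar\psi_i(T_i)}{\hat f_i(T_i)},\qquad
\xi_{\ell i}=\int\bar\psi_ic_{\ell-1,i}-\frac{\bar\psi_i(T_i)c_{\ell-1,i}(T_i)}{\Lambda}\quad(\ell\ge1).
$$
The array $c_\ell$ minimizes $\|c\|_{n,w_r(\epsilon_f)}$ subject to
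$$
\max_i|c_i|_{r,\eta}\le C_0q^\ell,\qquad
|\langle\bar\psi c\rangle_{\ell+1}-\hat m_\ell(\psi)|\le C_1q^\ell\nu_\ell^{-1}\tau(\psi)\quad\text{for all }\psi\in\Psi_f. \tag{2.2}
$$
In round $0$ also compute $\hat m^\gamma(\psi)=(n\nu_0)^{-1}\sum_{i\in I_0}\bar\psi_i(T_i)(Y_i-\hat\gamma_i(T_i))/\check f_i(T_i)$. The array $c^\gamma$ minimizes $\|c\|_{n,w_s(\epsilon_\gamma)}$ subject to
$$
\max_i|c_i|_s\le2\Lambda,\qquad
|\langle\bar\psi c\rangle_1-\hat m^\gamma(\psi)|\le C_1\tau(\psi)\quad\text{for all }\psi\in\Psi_\gamma. \tag{2.3}
$$
An infeasible program returns zero. Here $C_0$ is a constant upper bound on $|1-f_i/\hat f_i|_r$, and $C_1$ is a sufficiently large constant. Set
$$
\tilde\gamma=\hat\gamma+c^\gamma,\qquad \tilde\lambda=1/\hat f+\Lambda^{-1}\sum_{\ell<L}c_\ell .
$$

**Step 4.** (Doubly robust moment) Using the units never drawn, compute
$$
\hat\theta=\frac1{n\pi_L}\sum_{i\in R_L}\Big\{\int K_h\tilde\gamma_i+\phi_i\Big\},\qquad
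\phi_i=K_h(T_i)\tilde\lambda_i(T_i)\big(Y_i-\tilde\gamma_i(T_i)\big), \tag{2.4}
$$
and $\widehat{se}^2=(n\pi_L)^{-2}\sum_{i\in R_L}\phi_i^2$. This is the usual moment for a kernel-smoothed dose-response function (e.g. Bibaut and van der Laan, 2017).

**Remark 2.1.** Step 3 imitates the geometric series $1/f=\Lambda^{-1}\sum_\ell(1-f/\Lambda)^\ell$. Multiplication by the unknown $1-f/\Lambda$ cannot be carried out, but its effect on the test functions can be estimated from fresh units. Each $c_\ell$ is a smooth array that reproduces that effect, and the errors telescope. The procedure enumerates the classes, so its role is to establish attainability. We make no claim of computational efficiency.

## 3 Asymptotic theory

Consider a perturbation of $\gamma$ with width $w_1$ and height $A_1$, and one of $f$ with width $w_2$ and height $A_2$. The information they carry is
$$
J=n\max\{A_1^2w_1^d,\ A_2^2w_2^d\}.
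$$
Call $(w_1,A_1,w_2,A_2)\in(0,1]^4$ *admissible* if $A_1\le w_1^s$, $A_2\le w_2^r$, and both of the following hold:
$$
A_1w_1^{d/p_\gamma}\le\zeta_\gamma\ \text{ or }\ J\le H_\gamma;\qquad\qquad
A_2w_2^{d/p_f}\le\zeta_f\ \text{ or }\ J\le H_f. \tag{3.1}
$$
Each perturbation must either fit inside its approximation error or come from a class large enough to conceal the pair. With $w=w_1\wedge w_2$, define
$$
\rho=\rho(\zeta_\gamma,\zeta_f)=\sup_{\text{admissible}}w^{-k}\min\{w^\sigma,\ A_1A_2\}. \tag{3.2}
$$
Let $h_n=n^{-1/(2\sigma+d)}$, so that $h_n^{\sigma-k}$ is the oracle rate (Stone, 1980).

**Theorem 3.1 (Minimax rate).** *(a) There are classes as in Assumption 2.2 for which every estimator $\check\theta$ satisfies*
$$
\sup_{P\in\mathcal P(\zeta_\gamma,\zeta_f)}\mathbb E|\check\theta-\theta|\ge c\,(h_n^{\sigma-k}+\rho).
$$
*The same bound holds for the worst-case expected length of any confidence interval with coverage at least $3/4$ throughout this model.*

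*(b) For all classes as in Assumption 2.2 and every $h\in(0,1]$ with $h^{\sigma-k}\ge2\rho$, the estimator (2.4) satisfies*
$$
\sup_{P\in\mathcal P(\zeta_\gamma,\zeta_f)}\mathbb E|\hat\theta-\theta|\le C\big\{h^{\sigma-k}+(nh^{d+2k})^{-1/2}\big\}.
$$
*Consequently,*
$$
\mathfrak R\equiv\sup_{\mathcal G,\mathcal F}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P(\zeta_\gamma,\zeta_f)}\mathbb E|\check\theta-\theta|\ \asymp\ h_n^{\sigma-k}+\rho .
$$

The estimator in (a) knows both classes. The bound therefore covers procedures that retrain with kernel weights, simulate treatment values, or add higher-order corrections. Particular classes with more structure may permit faster rates.

**Theorem 3.2 (Asymptotic normality).** *Consider any sequence of classes and laws satisfying Assumptions 2.1 and 2.2, with $r>0$ and $\mathrm{var}(Y|T,X)\ge1/\Lambda$. Let $h^{\sigma-k}\ge2\rho$, $h/h_n\to0$ and $nh^d\to\infty$. Then $(\hat\theta-\theta)/\widehat{se}\stackrel{d}{\to}\mathcal N(0,1)$ and $\widehat{se}=O_p((nh^{d+2k})^{-1/2})$.*

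Such bandwidths exist, with arbitrarily slow undersmoothing, whenever $\rho=o(h_n^{\sigma-k})$. We next evaluate $\rho$.

### 3.1 Given nuisance function estimates

**Corollary 3.1.** *Let $s=r=\sigma$, and restrict each class in $\mathfrak R$ to a single function. Put $b_\gamma=\zeta_\gamma^{1/(s+d/p_\gamma)}$ and $b_f=\zeta_f^{1/(s+d/p_f)}$. If $b_\gamma\ge h_n$, then*
$$
\mathfrak R\asymp h_n^{s-k}+(b_\gamma\wedge b_f)^{s-k}(b_\gamma\vee b_f)^s .
$$

For $k=0$ and two partial norms, the second term is $\zeta_\gamma\zeta_f$. So CL's basic product condition is sharp when only the fits are available. Each error measured in the standard norm is instead raised to the power $2s/(2s+d)$.

### 3.2 Standard $L_2$ norm rate

For $\delta_1,\delta_2\in(0,1]$, let $\Phi(\delta_1,\delta_2)$ be the supremum in (3.2) with (3.1) replaced by $A_jw_j^{d/2}\le\delta_j$, $j=1,2$. Write $\kappa_a=2a/(2a+d)$.

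**Corollary 3.2.** *Let $p_\gamma=p_f=2$. Then*
$$
\rho=\begin{cases}\Phi(\zeta_\gamma,\epsilon_f)\vee\Phi(\epsilon_\gamma,\epsilon_\gamma)&\text{if }\epsilon_\gamma\le\epsilon_f,\\
\Phi(\epsilon_\gamma,\zeta_f)\vee\Phi(\epsilon_f,\epsilon_f)&\text{if }\epsilon_f\le\epsilon_\gamma.\end{cases} \tag{3.3}
$$
*(a) If $s=r=\sigma$, then $\Phi(\delta_1,\delta_2)=\{(\delta_1\wedge\delta_2)^{s-k}(\delta_1\vee\delta_2)^s\}^{2/(2s+d)}$. In particular, $\mathfrak R$ is of order (1.1) when $k=0$ and $H_\gamma=H_f=H$.*

*(b) If $k=0$, then for all orders in Assumption 2.1,*
$$
\Phi(\delta_1,\delta_2)=\min\Big\{\delta_1^{\kappa_s}\delta_2^{\kappa_r},\ (\delta_1^{\kappa_s}\delta_2)^{\kappa_\sigma},\ (\delta_1\delta_2^{\kappa_r})^{\kappa_\sigma},\ (\delta_1\delta_2)^{\sigma/(\sigma+d)}\Big\}.
$$

By (3.3), the stochastic error of the better learner never multiplies the larger error of the worse one. Part (b) shows that with unequal orders, $\Phi$ need not be a function of the product $\delta_1\delta_2$.

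## 4 Doubly robust inference

With fixed fits, Corollary 3.1 at $\zeta_f=1$ shows that the oracle rate requires $b_\gamma=O(h_n)$. In the standard norm this means $\zeta_\gamma=O(n^{-1/2})$. We now show how much the classes help. Let
$$
\mathcal P^{DR}=\mathcal P(\zeta_\gamma,1)\cup\mathcal P(1,\zeta_f),\qquad \rho^{DR}=\rho(\zeta_\gamma,1)\vee\rho(1,\zeta_f).
$$
Run the procedure of Section 2 with $\epsilon_\gamma$, $\epsilon_f$ and $\epsilon$ all replaced by $\epsilon_\gamma\vee\epsilon_f$.

**Theorem 4.1 (Unknown misspecification).** *For this estimator, Theorems 3.1 and 3.2 hold with $\mathcal P^{DR}$ and $\rho^{DR}$ in place of $\mathcal P(\zeta_\gamma,\zeta_f)$ and $\rho$.*

**Corollary 4.1.** *Let $s=r=\sigma$, $p_\gamma=p_f=2$, $\zeta_\gamma\vee\zeta_f\le n^{-1/2}$ and $H_\gamma=H_f=H$. The minimax risk over $\mathcal P^{DR}$, in the worst case over classes, is of order*
$$
n^{-(s-k)/(2s+d)}+(H/n)^{(2s-k)/(2s+d)}.
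$$
*It is of the oracle order if and only if $H=O(n^{s/(2s-k)})$. The lower bound holds even when both classes contain the truth.*

Protection against one arbitrarily wrong class thus costs only a constant factor here. For comparison, take $d=1$, $k=0$ and a final rate near $n^{-2/5}$. Even if the correct learner attained the partial-norm rate $\sqrt{H/n}$, CL's condition would require $H$ below about $n^{1/5}$. With $s=2$, the sharp limit is $n^{1/2}$.

## 5 Numerical examples

### 5.1 Rate conditions

Let $d=1$, and suppose two fixed fits have the common error $n^{-\alpha}$. Table 1 gives the threshold for $\alpha$.

**Table 1. Required nuisance exponent $\alpha$**

| Norms for $(\hat\gamma,\hat f)$ | $\beta_t$: CL | $\beta_t$: sharp | Partial effect: CL | Partial effect: sharp |
|---|---|---|---|---|
| partial, partial | 1/5 | 1/5 | 2/7 | 6/35 |
| standard, partial | 1/4 | 2/9 | 9/28 | 3/16 |
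| standard, standard | not covered | 1/4 | not covered | 1/5 |

**Note:** The final rates are $n^{-2/5}$ and $n^{-2/7}$. The sharp columns apply Corollary 3.1 with $s=2$ and $s=3$, one derivative fewer than CL assume. The CL columns insert into their conditions the bandwidths $n^{-1/5}$ and $n^{-1/7}$, a differencing step $o(n^{-2/7})$, and simulation bandwidth $h_0=h$. The product condition in Theorem 1 of Zhang and Chen (2025) gives $3/14$ for the partial effect in the first row.

Next take the setting of Corollary 4.1 with $k=0$, $d=1$ and $\sigma=2$, but let $(s,r)$ vary. Theorem 4.1 and Corollary 3.2(b) give the largest order of $H$ compatible with the rate $n^{-2/5}$.

**Table 2. Largest log-cardinality under one misspecified class**

| $(s,r)$ | (0,0) | (2,0) or (0,2) | (2,2) | (2,3) |
|---|---|---|---|---|
| $H$ | $n^{2/5}$ | $n^{4/9}$ | $n^{1/2}$ | $n^{15/29}$ |

The same thresholds apply when $\mathcal F$ is known to be the misspecified class. Smoothness of the GPS in $t$ is therefore useful even when nothing is known about its dependence on $x$.

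### 5.2 Simulated DML estimator

The asymptotic normality theorem in Section 4 of CL (September 2023 version) lets $h_0$ vanish arbitrarily slowly. This would make the standard norm almost as good as the partial norm, which Corollary 3.1 suggests is impossible. The following example shows that the theorem needs a further restriction on $h_0$.

Let $T$ be uniform on $[-1,1]$, let $X$ be uniform on $[0,1]$, and let $Y=T^2+\varepsilon$ with $\varepsilon$ standard normal and $T,X,\varepsilon$ independent. Take $\hat\gamma=\gamma$, $1/\hat f=2(1+n^{-1/10})$, the Epanechnikov kernel, $h=n^{-1/5}$ and $h_0=n^{-1/20}$. The theorem's conditions hold, since the product of nuisance errors is zero and $\sqrt{nh}\,h^2h_0\to0$. With $\mathsf T_i$ the resampled treatments, the estimator of $\beta_0=0$ is
$$
\frac1n\sum_i\frac{K_h(T_i)Y_i}{\hat f}+\frac{h_0^2}n\sum_i\mathsf T_i^2\Big(1-\frac{K_h(T_i)}{\hat f}\Big).
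$$
The first term is $O_p(n^{-2/5})$. Given the sample, the $\mathsf T_i^2$ are independent and bounded, with means $1/3+O_p(n^{-1/2})$. The second term is therefore $h_0^2\{-n^{-1/10}/3+O_p(n^{-2/5})\}$. The error is $-n^{-1/5}/3+O_p(n^{-2/5})$, which exceeds the asserted order $n^{-2/5}$. The example does not concern the choice $h_0=h$.

## 6 Conclusion and outlook

Under Assumptions 2.1 and 2.2, the quantity $\rho$ determines the worst-case cost of black-box nuisance learning for pointwise dose-response inference. Three questions remain open here. The first is whether the calibration can be implemented efficiently with calls to a learning algorithm. The second is the best attainable variance constant, which our sample splitting does not preserve. The third is the cost of not knowing the smoothness orders and approximation errors.

## Appendix: Proofs of Results

**Proof of Theorem 3.1(a):** It suffices to prove the bounds $c\rho$ and $ch_n^{\sigma-k}$ separately. Fix a smooth $\varphi$ with compact support in $(-1,1)^d$, with $\int\varphi=0$ and $\varphi(t)=e^{t_1}$ near zero. We use the following fact. If $w\le1$ and the derivatives of $u$ of each order $j\le\lceil a\rceil$ are bounded by $Dw^{a-j}$, then $|u|_a\le CD$. To see this, treat $|t-t'|\le w$ and $|t-t'|>w$ separately.

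Choose an admissible quadruple whose value in (3.2) is at least $\rho/2$. Decreasing $A_1$ preserves admissibility, so we may assume $A_1A_2\le w^\sigma$. For a small constant $c_0$, put
$$
g(t)=c_0A_1\varphi(t/w_1),\qquad v(t)=c_0A_2\varphi(t/w_2).
$$
The fact above gives $|g|_s+|v|_r\le Cc_0$ and $|gv|_\sigma+|gv|_s\le Cc_0^2$.

Let $M=\lceil e^J/2\rceil$, and let $\chi_1,\dots,\chi_M$ be Rademacher functions on $[0,1]$. Under $P_0$, the variables $X,T,Y$ are independent and uniform on $[0,1]$, $\mathcal T$ and $[-1,1]$. Under $P_j$, $X$ is uniform, $Y$ has conditional density $(1+3y\gamma_j)/2$ on $[-1,1]$, and
$$
f_j(t|x)=2^{-d}\{1+v(t)\chi_j(x)\},\qquad \gamma_j(t,x)=g(t)\{\chi_j(x)-v(t)\}.
$$
The regression function of $P_j$ is $\gamma_j$, and its dose-response function is $-gv$. For small $c_0$, Assumption 2.1 holds and $|\gamma_j|\le1/4$, so also $\mathrm{var}(Y|T,X)\ge1/4$. The target is zero under $P_0$. Under every $P_j$, $j\ge1$, it has the same value $\theta_1$, with
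$$
|\theta_1|=c_0^2A_1A_2(w_1^{-1}+w_2^{-1})^k\ge c_0^2\rho/2 .
$$

If $J\le H_\gamma$, take $\mathcal G=\{0,\gamma_1,\dots,\gamma_M\}$. Its cardinality is at most $e^{H_\gamma}/2+2\le e^{H_\gamma}$. Otherwise take $\mathcal G=\{0\}$, for which (3.1) gives $\|\gamma_j\|_{(p_\gamma)}\le Cc_0A_1w_1^{d/p_\gamma}\le\zeta_\gamma$. Choose $\mathcal F=\{2^{-d},f_1,\dots,f_M\}$ or $\{2^{-d}\}$ by the same rule. Then $P_0,\dots,P_M$ all belong to the model.

Since $\chi_j^2=1$,
$$
\frac{dP_j}{dP_0}=1+\chi_j(X)\,G,\qquad G=v(T)+3Yg(T)\{1-v(T)^2\}.
$$
Here $2n\mathbb E_0G^2\le c_1J$ with $c_1=Cc_0^2$. Let $Q=M^{-1}\sum_{j\ge1}P_j^{2n}$. The $\chi_j$ are centered and orthonormal, so for $c_1\le1$,
$$
\chi^2(Q,P_0^{2n})=\frac{(1+\mathbb E_0G^2)^{2n}-1}{M}\le2e^{-J}(e^{c_1J}-1)\le2c_1 .
$$
The last step uses the convexity bound $e^{c_1J}-1\le c_1(e^J-1)$. For small $c_0$ the total variation distance is thus at most $1/4$. Hence $\mathbb E_0|\check\theta|+\mathbb E_Q|\check\theta-\theta_1|\ge3|\theta_1|/4$. Also, an interval with coverage $3/4$ contains both $0$ and $\theta_1$ with probability at least $1/4$ under $P_0^{2n}$. This proves both claims for $\rho$.

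For the oracle term, compare $P_0$ with the law that has $f=2^{-d}$ and $\gamma=\gamma_*=c_0h_n^\sigma\varphi(t/h_n)$. The $\chi^2$ divergence between the samples is at most $\exp(Cc_0^2)-1$, and the targets differ by $c_0h_n^{\sigma-k}$. Take $\mathcal G=\{0,\gamma_*\}$ and $\mathcal F=\{2^{-d}\}$, and argue as before. If $h_n^{\sigma+d/p_\gamma}\le\zeta_\gamma$, then $\mathcal G=\{0\}$ suffices. $\square$

**Preliminaries for the upper bound:** Write $\|u\|_b^2=\int_{W_b}\mathbb E[u(t,X)^2]dt$. We use Bernstein's inequality in this form: a sum of independent centered variables, each bounded by $B$ and with total variance $V$, exceeds $\sqrt{2Vz}+Bz$ in absolute value with probability at most $2e^{-z}$.

Let $\delta\in(0,1]$ and $w=w_a(\delta)$. Then $\delta\le w^{a+d/2}$, with equality if $w>h$. Say that an array $u$ has *size $(a,\delta)$* if $\|u\|_{n,w}\le C\delta$ and, in case $w>h$,
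$$
\Big|u_i(t)-\sum_{|\mu|<a}u_{\mu i}t^\mu\Big|\le C|t|^a\quad\text{on }W_w \tag{A.1}
$$
for some coefficients $u_{\mu i}$. By Taylor's theorem, (A.1) holds whenever $\max_i|u_i|_a\le C$.

Under (A.1) and $\|u\|_{n,w}\le C\delta$, the polynomial part has norm at most $Cw^{a+d/2}$. Rescaling to $\mathcal T$ and using equivalence of norms on polynomials gives the Landau–Kolmogorov type bound
$$
\Big(n^{-1}\sum_iu_{\mu i}^2\Big)^{1/2}\le Cw^{a-|\mu|}. \tag{A.2}
$$
Thus an array of size $(a,\delta)$ satisfies
$$
\|u\|_{n,b}\le C\delta(b/w)^{d/2}\qquad(h\le b\le w). \tag{A.3}
$$
The argument for (A.2) also applies with $\mathbb E$ in place of the sample average. If $|u(\cdot,x)|_a\le C$ for all $x$, it yields
$$
\|u\|_{w_a(\delta)}\le C\delta\ \Longrightarrow\ \|u\|_{w_a(\delta')}\le C\delta'\qquad(\delta\le\delta'\le1). \tag{A.4}
$$
Indeed, this is trivial if $w'=w_a(\delta')$ equals $h$. Otherwise the Taylor expansion gives $\|u\|_{w'}\le Cw'^{\,a+d/2}=C\delta'$.

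Let $\mathcal S_a(\delta)$ contain the *principal pair* $(w,\delta w^{-d/2})$ and, if $w>h$, also the pair $(h,h^a)$. Define
$$
N(\delta_1,\delta_2)=\max\big\{(w_1\wedge w_2)^{-k}A_1A_2:\ (w_1,A_1)\in\mathcal S_s(\delta_1),\ (w_2,A_2)\in\mathcal S_r(\delta_2)\big\}.
$$

**Lemma A.1 (Products).** *If $g$ has size $(s,\delta_1)$ and $v$ has size $(r,\delta_2)$, then $|\langle K_hgv\rangle_\ell|\le CN(\delta_1,\delta_2)$ for every $\ell$.*

*Proof.* Let $(w_1,A_1)$ and $(w_2,A_2)$ be the principal pairs, and put $w=w_1\wedge w_2$. If $w=h$, Cauchy–Schwarz and (A.3) give the bound $Ch^{-k}A_1A_2$.

If $w>h$, expand both arrays as in (A.1). The kernel annihilates monomials of degree below $k$. By (A.2), a product of monomials of total degree $j\ge k$ contributes at most $CA_1A_2w^{-j}h^{j-k}\le Cw^{-k}A_1A_2$. The terms containing a remainder contribute at most $C(h^{s-k}A_2+h^{r-k}A_1)$. Each of these three expressions occurs in the maximum defining $N$. $\square$

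**Lemma A.2 (Test functions).** *Let $g$ have size $(s,\epsilon)$, let $\max_i|v_i|_r\le C$, and put $\psi=\Pi_r[K_hg]$. Then*
$$
\epsilon\|\psi\|_n+|\langle K_hgv\rangle_L-\langle\psi v\rangle_L|\le CN(\epsilon,\epsilon).
$$
*The same holds with the roles of $(g,s)$ and $(v,r)$ exchanged.*

*Proof.* If $\psi\ne0$, the array $u=\epsilon\psi/\|\psi\|_n$ lies in the range of $\Pi_r$ and has size $(r,\epsilon)$. Since $\Pi_r$ is an orthogonal projection, $\epsilon\|\psi\|_n=\langle K_hgu\rangle_0$, and Lemma A.1 applies.

The difference in the statement equals $\langle K_hg(v-\Pi_rv)\rangle_L$. It vanishes if $w=w_r(\epsilon)$ equals $h$. Otherwise $v-\Pi_rv$ satisfies (A.1), and comparison with the Taylor polynomial gives $\|v-\Pi_rv\|_{n,w}\le Cw^{r+d/2}=C\epsilon$. Apply Lemma A.1 again. $\square$

**Proof of Theorem 3.1(b):** Put $\delta=\epsilon_\gamma\vee\epsilon_f$. We distinguish *Case A*, where $\epsilon_\gamma=\epsilon$, from *Case B*, where $\epsilon_f=\epsilon$.

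*(i) Comparison with $\rho$.* We claim that
$$
N(\epsilon,\epsilon)\le\Delta,\qquad N(\bar\zeta_\gamma,\delta)\le\Delta\ \text{ in Case A},\qquad N(\delta,\bar\zeta_f)\le\Delta\ \text{ in Case B}. \tag{A.5}
$$
Every $(w,A)\in\mathcal S_a(\delta')$ satisfies $h\le w\le w_a(\delta')$, $A\le w^a$ and $Aw^{d/2}\le\delta'$. From (2.1), $w_s(\bar\zeta_\gamma)=\omega_\gamma$. If $\delta'\le\bar\zeta_\gamma$, then every $(w,A)\in\mathcal S_s(\delta')$ has $Aw^{d/p_\gamma}\le\zeta_\gamma$. For $w<\omega_\gamma$ this follows from $w^{s+d/p_\gamma}<\zeta_\gamma$, and for $w=\omega_\gamma$ from $Aw^{d/2}\le\bar\zeta_\gamma$. The same statements hold for $f$.

A quadruple in $N(\epsilon,\epsilon)$ has $J\le n\epsilon^2$. For each nuisance function, either $\epsilon\le\bar\zeta$ or $n\epsilon^2\le H$, so the quadruple is admissible. In Case A, a quadruple in $N(\bar\zeta_\gamma,\delta)$ meets the first condition of (3.1). It meets the second because either $\delta=\bar\zeta_f$ or $J\le n\delta^2=H_f$. Case B is symmetric.

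All these quadruples have $(w_1\wedge w_2)^{\sigma-k}\ge\Delta>\rho$. The minimum in (3.2) must then be $A_1A_2$, which proves (A.5).

*(ii) First-step fits.* Let $\gamma^*\in\mathcal G^\circ$ and $f^*\in\mathcal F^\circ$ be the smoothed versions of the best approximants. Projection onto a convex set containing the truth does not increase the error. With Hölder's inequality this gives
$$
\|\gamma-\gamma^*\|_{\omega_\gamma}\le C\bar\zeta_\gamma,\qquad \|f-f^*\|_{\omega_f}\le C\bar\zeta_f. \tag{A.6}
$$

For either criterion in Step 1, let $Z$ be the loss of a candidate minus the loss of the truth, for one observation. Then $|Z|\le C$, $\mathbb EZ^2\le C\mathbb EZ$, and $\mathbb EZ$ is of the order of the candidate's squared $\|\cdot\|_b$ error. By Bernstein's inequality and a union bound, with probability at least $1-2/n$ all sample means are within $\mathbb EZ/2+CH/n$ of their expectations. The minimizer therefore has squared error at most $C$ times the best squared error plus $CH/n$.

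For a fixed bounded $u$, Bernstein's inequality also gives $\|u\|_{n,b}^2\le2\|u\|_b^2+C\log n/n$ with probability at least $1-2/n$. Combining these facts with (A.4) and (A.6), we obtain an event $\Omega_0$ of probability at least $1-C/n$ on which:

- $\gamma-\hat\gamma$ and $\gamma^*-\hat\gamma$ have size $(s,\epsilon_\gamma)$;
- $f/\hat f-1$ and $f^*/\hat f-1$ have size $(r,\epsilon_f)$;
- $\|f/\check f-1\|_{n,b}\le C(\sqrt{H_f/n}+\zeta_fb^{d/2-d/p_f})$ for $b=w_s(\epsilon)$.

*(iii) Moment estimates.* Let $\mathcal A_\ell$ be generated by the training sample, all covariates, the sets $I_j$ for $j<\ell$, and the observations in those sets. Then $\Omega_0\in\mathcal A_0$ and $c_\ell$ is $\mathcal A_{\ell+1}$-measurable. Given $\mathcal A_\ell$, the pairs $(Y_i,T_i)$, $i\in R_\ell$, are independent and retain their conditional laws given $X_i$. Define
$$
u_0=1-f/\hat f,\qquad u_\ell=(1-f/\Lambda)c_{\ell-1}\quad(1\le\ell\le L),\qquad u^\gamma=(f/\check f)(\gamma-\hat\gamma).
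$$
Since $|1-f_i/\Lambda|_{r,\eta}\le1-\Lambda^{-2}+\eta=q$, submultiplicativity gives $|u_{\ell i}|_{r,\eta}\le C_0q^\ell$. Moreover $\mathbb E[\xi_{\ell i}|\mathcal A_\ell]=\int\bar\psi_iu_{\ell i}$ for $i\in R_\ell$. With $D_i=\mathbf 1\{i\in I_\ell\}$,
$$
\hat m_\ell(\psi)-\langle\bar\psi u_\ell\rangle_{\ell+1}=\sum_{i\in R_\ell}\frac1{n\pi_\ell}\Big\{\frac{D_i\xi_{\ell i}}{\nu_\ell}-\frac{1-D_i}{1-\nu_\ell}\int\bar\psi_iu_{\ell i}\Big\}.
$$
Given $\mathcal A_\ell$, the summands are independent and centered. They are bounded by $Cq^\ell\|\psi\|_n/(n\nu_\ell\epsilon)$, and their total variance is at most $Cq^{2\ell}\|\psi\|_n^2/(n\nu_\ell)$. The same applies to $\hat m^\gamma$ and $u^\gamma$ in round $0$.

There are at most $2e^{n\epsilon^2}+1$ test functions, and $n\epsilon^2\ge\log n$. Bernstein's inequality with $z=3n\epsilon^2$ thus gives an event $\Omega_1$, of probability at least $1-C/n$, on which
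$$
|\hat m_\ell(\psi)-\langle\bar\psi u_\ell\rangle_{\ell+1}|\le Cq^\ell\nu_\ell^{-1}\epsilon\|\psi\|_n,\qquad
|\hat m^\gamma(\psi)-\langle\bar\psi u^\gamma\rangle_1|\le C\epsilon\|\psi\|_n \tag{A.7}
$$
for all rounds and test functions. The constants in (A.7), and in the feasibility checks below, do not depend on $C_1$. We choose $C_1$ large relative to them and work on $\Omega=\Omega_0\cap\Omega_1$.

*(iv) The better fit is unchanged.* In Case A, each $\psi\in\Psi_\gamma$ is supported on $W_{w_s(\epsilon)}$, where $u^\gamma$ has norm at most $C\epsilon$. By Cauchy–Schwarz and (A.7), $|\hat m^\gamma(\psi)|\le C\epsilon\|\psi\|_n$. So zero is feasible in (2.3), and $\tilde\gamma=\hat\gamma$.

In Case B, the same argument with $u_0$ and $W_{w_r(\epsilon)}$ gives $c_0=0$. Then $\hat m_1=0$, and by induction every $c_\ell$ vanishes. Hence $\tilde\lambda=1/\hat f$.

*(v) The other fit is calibrated.* Put $g=\gamma-\tilde\gamma$ and $v=f\tilde\lambda-1$. The constraints ensure $\max_i(|g_i|_s+|v_i|_r)\le C$ on every event.

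In Case A, (A.7) shows that $u_\ell$ is feasible in (2.2). By minimality, $\|c_\ell\|\le\|u_\ell\|\le q^\ell\|u_0\|$ in the seminorm $\|\cdot\|_{n,w_r(\epsilon_f)}$. As both arrays are feasible, $|\langle\bar\psi(c_\ell-u_\ell)\rangle_{\ell+1}|\le2C_1q^\ell\nu_\ell^{-1}\tau(\psi)$. Since $fc_\ell/\Lambda=c_\ell-u_{\ell+1}$,
$$
v=\sum_{\ell<L}(c_\ell-u_\ell)-u_L. \tag{A.8}
$$
In particular, $v$ has size $(r,\delta)$.

In Case B, we claim that $\gamma-\hat\gamma$ is feasible in (2.3). By (A.7), it is enough to show that
$$
|\langle\bar\psi(f/\check f-1)(\gamma-\hat\gamma)\rangle_1|\le C\tau(\psi),\qquad\psi\in\Psi_\gamma. \tag{A.9}
$$
Let $b=w_s(\epsilon)$. If $\zeta_fb^{d/2-d/p_f}\le\epsilon$, then (A.9) follows from (ii), Cauchy–Schwarz and boundedness of $\gamma-\hat\gamma$.

Otherwise $b>w_r(\epsilon)$, because $\zeta_fw^{d/2-d/p_f}\le\epsilon$ at $w=w_r(\epsilon)\ge\omega_f$. Indeed, that quantity equals $\bar\zeta_f$ if $w=h$, and is at most $w^{r+d/2}=\epsilon$ if $w>h$. Write $\psi=\Pi_s[K_hv']$, where $|v'_i|_r\le C$. Expanding $v_i'$ at zero and using the vanishing moments of $K$ gives
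$$
\Big|\int K_h(t)v_i'(t)(t/b)^\mu dt\Big|\le C(b^{-k}+h^{r-k}),\qquad|\mu|<s.
$$
Expansion in an orthonormal polynomial basis on $W_b$ then yields $\sup|\psi|\le Cb^{-d}(b^{-k}+h^{r-k})$.

Let $A_1$ be the principal height in $\mathcal S_s(\delta)$, and let $A_2=\zeta_f\omega_f^{-d/p_f}\le1$ be the principal height in $\mathcal S_r(\bar\zeta_f)$. By (A.3), (ii) and $b\ge\omega_f$,
$$
\|\gamma-\hat\gamma\|_{n,b}\le CA_1b^{d/2},\qquad\|f/\check f-1\|_{n,b}\le CA_2b^{d/2}.
$$
So the left side of (A.9) is at most $C(b^{-k}+h^{r-k})A_1A_2$. Now $b^{-k}A_1A_2\le\omega_f^{-k}A_1A_2$. Also $h^{r-k}A_1A_2$ is at most $h^{-k}A_1A_2$, which we use if $\omega_f=h$, and at most $h^{r-k}A_1$, which we use if $\omega_f>h$. Each bound used is at most $N(\delta,\bar\zeta_f)\le\Delta$. This proves (A.9).

Feasibility and minimality now show that, in Case B, $g$ has size $(s,\delta)$ and $|\langle\bar\psi g\rangle_1|\le2C_1\tau(\psi)$ for $\psi\in\Psi_\gamma$.

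*(vi) Passing to the final units.* Let $e$ be an $\mathcal A_{\ell+1}$-measurable array bounded by $Cq^\ell$. Given $\mathcal A_{\ell+1}$, each unit of $R_{\ell+1}$ remains in $R_L$ independently with probability $\pi_L/\pi_{\ell+1}$. Hence $\langle\bar\psi e\rangle_L-\langle\bar\psi e\rangle_{\ell+1}$ has conditional mean zero and conditional variance at most $Cq^{2\ell}\|\psi\|_n^2/n$.

Apply this to the terms $c_\ell-u_\ell$ in (A.8) in Case A, and to $g$ with $\ell=0$ in Case B. The truncation error is controlled by $n^{-1}\sum_i\int|\psi_i-\bar\psi_i|\le\epsilon\|\psi\|_n$. Since $\sum_\ell q^\ell\nu_\ell^{-1}\le C$, $q^L\le1/n$ and $n^{-1/2}\le\epsilon$, we obtain
$$
\begin{aligned}
\mathbb E\big[\mathbf 1_\Omega|\langle\psi v\rangle_L|\,\big|\,\mathcal A_0\big]&\le C\tau(\psi)\quad\text{in Case A, for each }\psi\in\Psi_f,\\
\mathbb E\big[\mathbf 1_\Omega|\langle\psi g\rangle_L|\,\big|\,\mathcal A_0\big]&\le C\tau(\psi)\quad\text{in Case B, for each }\psi\in\Psi_\gamma.
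\end{aligned}\tag{A.10}
$$

*(vii) The risk.* From (2.4),
$$
\mathbb E[\hat\theta|\mathcal A_L]=\langle K_h\gamma\rangle_L+\langle K_hgv\rangle_L .
$$
The first term is an average of $n$ i.i.d. variables bounded by $Ch^{-k}$, with mean $\int K_h\beta=\theta+O(\Delta)$.

For the second term in Case A, write $g=(\gamma-\gamma^*)+(\gamma^*-\hat\gamma)$ on $\Omega$. Let $U=\|\gamma-\gamma^*\|_{n,\omega_\gamma}/\bar\zeta_\gamma$, so that $\mathbb EU\le C$ by (A.6). The array $(\gamma-\gamma^*)/(1+U)$ has size $(s,\bar\zeta_\gamma)$. By Lemma A.1 and (A.5), the first part contributes at most $C(1+U)\Delta$.

For the second part, $\psi^*=\Pi_r[K_h(\gamma^*-\hat\gamma)]$ belongs to $\Psi_f$. Lemma A.2 and (A.5) give $\tau(\psi^*)\le C\Delta$ on $\Omega_0$. They also let us replace this part by $\langle\psi^*v\rangle_L$ at a cost of $C\Delta$. Then (A.10) bounds its expected absolute value on $\Omega$ by $C\Delta$.

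In Case B, write $v=(f-f^*)/\hat f+(f^*/\hat f-1)$ on $\Omega$. The same two arguments apply, with $U=\|f-f^*\|_{n,\omega_f}/\bar\zeta_f$ and $\psi^*=\Pi_s[K_h(f^*/\hat f-1)]\in\Psi_\gamma$.

Outside $\Omega$ we have $|\langle K_hgv\rangle_L|\le Ch^{-k}$. Therefore
$$
\mathbb E\big|\mathbb E[\hat\theta|\mathcal A_L]-\theta\big|\le C(\Delta+h^{-k}n^{-1/2}). \tag{A.11}
$$
Given $\mathcal A_L$, the $\phi_i$ are independent and $|\phi_i|\le Ch^{-d-k}\mathbf 1\{T_i\in W_h\}$. So $\mathrm{var}(\hat\theta|\mathcal A_L)\le C/(nh^{d+2k})$, and (b) follows.

For the bound on $\mathfrak R$, take $h=h_n\vee(2\rho)^{1/(\sigma-k)}$ if $2\rho\le1$. If $2\rho>1$, the estimator zero has risk at most $C\rho$. $\square$

**Proof of Theorem 3.2:** By (A.5), $\epsilon^2\le N(\epsilon,\epsilon)\le\Delta\to0$. Thus $w=w_r(\epsilon)\to0$ and $\tau(\psi_0)\le w^r+\Delta\to0$. It follows that $\langle\psi_0v\rangle_L=o_p(1)$, by (A.10) in Case A, and by (ii), (iv) and Cauchy–Schwarz in Case B.

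Each $v_i$ oscillates by at most $Cw^{r\wedge1}$ on $W_w$, and $|R_L|/(n\pi_L)\stackrel p\to1$. Hence
$$
\frac1{n\pi_L}\sum_{i\in R_L}f_i(t)\tilde\lambda_i(t)\stackrel p\to1\quad\text{uniformly on }W_h.
$$
By Cauchy–Schwarz, the same average of $f_i\tilde\lambda_i^2$ is bounded away from zero on $W_h$ with probability approaching one. On that event,
$$
V\equiv\mathrm{var}(\hat\theta|\mathcal A_L)\ge\frac1{\Lambda(n\pi_L)^2}\sum_{i\in R_L}\int K_h^2f_i\tilde\lambda_i^2\ge\frac c{nh^{d+2k}}.
$$
Each conditionally centered summand of $\hat\theta/\sqrt V$ is then $O((nh^d)^{-1/2})$. The Lindeberg theorem, applied given $\mathcal A_L$, shows that $(\hat\theta-\mathbb E[\hat\theta|\mathcal A_L])/\sqrt V\stackrel d\to\mathcal N(0,1)$. By (A.11) and $h/h_n\to0$, the centering may be replaced by $\theta$.

Finally, $|\mathbb E[\phi_i|\mathcal A_L]|\le Ch^{-k}$ gives $\mathbb E[\widehat{se}^2|\mathcal A_L]=V+O(h^{-2k}/n)$. Also $\mathrm{var}(\widehat{se}^2|\mathcal A_L)\le Cn^{-3}h^{-3d-4k}$. Hence $\widehat{se}^2/V\stackrel p\to1$. $\square$

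**Proof of Corollary 3.1:** Consider quadruples that meet both approximation constraints in (3.1). Since $k<s$, they satisfy $A_1\le b_\gamma^s$ and $w_1^{-k}A_1\le b_\gamma^{s-k}$, and likewise for $A_2$. So their value in (3.2) is at most $b_\gamma^sb_f^s/(b_\gamma\wedge b_f)^k$. The quadruple $(b_\gamma,b_\gamma^s,b_f,b_f^s)$ attains this value.

For that quadruple, the proof of Theorem 3.1(a) works with $\mathcal G=\{0\}$ and $\mathcal F=\{2^{-d}\}$. So does the oracle bound, because $b_\gamma\ge h_n$.

For the upper bound, apply Theorem 3.1 with $H_\gamma=H_f=\log n$. Every other admissible quadruple has $J\le\log n$, hence $A_1A_2\le w^{-d}\log n/n$. Its value is at most $(\log n/n)^{(s-k)/(s+d)}\le Ch_n^{s-k}$. $\square$

**Proof of Corollary 3.2:** Put $\delta_j=A_jw_j^{d/2}$, and suppose $\epsilon_\gamma\le\epsilon_f$. Conditions (3.1) imply that either $\delta_1\le\zeta_\gamma$ and $\delta_2\le\epsilon_f$, or $\delta_1\vee\delta_2\le\epsilon_\gamma$. Conversely, each alternative implies the first condition of (3.1). Each also gives $\delta_1\vee\delta_2\le\epsilon_f$, which implies the second. This proves the first line of (3.3), and the other is symmetric.

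The formula in (a) is the computation in the proof of Corollary 3.1 with $p_\gamma=p_f=2$. For $k=0$ and $\epsilon_\gamma\le\epsilon_f$, it gives $\rho\asymp(\zeta_\gamma\epsilon_f+\epsilon_\gamma^2)^{\kappa_s}$. With a common $H$, we have $\zeta_\gamma\epsilon_f+\epsilon_\gamma^2\asymp\zeta_\gamma\zeta_f+H/n$. This proves (1.1).

For (b), the largest height allowed at widths $w_1\ge b$ is $\delta_1^{\kappa_s}\wedge\delta_1b^{-d/2}$, and similarly for $w_2$. Therefore
$$
\Phi(\delta_1,\delta_2)=\sup_{0<b\le1}\min\Big\{b^\sigma,\ \delta_1^{\kappa_s}\delta_2^{\kappa_r},\ \delta_1^{\kappa_s}\delta_2b^{-d/2},\ \delta_1\delta_2^{\kappa_r}b^{-d/2},\ \delta_1\delta_2b^{-d}\Big\}.
$$
The first entry increases in $b$ and the others do not. The supremum is thus the smallest of the four values at which $b^\sigma$ crosses another entry. These are the four values stated. $\square$

**Proof of Theorem 4.1:** The lower bound follows by applying Theorem 3.1(a) to each part of the union.

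For the upper bound, repeat the proof of Theorem 3.1(b) with $\delta=1$. Use Case A for laws in $\mathcal P(\zeta_\gamma,1)$ and Case B for laws in $\mathcal P(1,\zeta_f)$. The condition in (3.1) for a nuisance function with $\zeta=1$ is automatic. Hence (i) gives $N(\bar\zeta_\gamma,1)\vee N(1,\bar\zeta_f)\le\Delta$. Quadruples in $N(\epsilon,\epsilon)$ are admissible for $(\zeta_\gamma,1)$ if the original $\epsilon_\gamma$ is the larger of the two, and for $(1,\zeta_f)$ otherwise. So (A.5) holds.

The conclusions of (ii) hold for the correctly specified function, by (A.4). For the other function, the proof uses only that its error has size $\delta$ before and after calibration. With $\delta=1$ this follows from the Hölder bounds. Steps (iii)–(vii) and the proof of Theorem 3.2 are otherwise unchanged. $\square$

**Proof of Corollary 4.1:** By (3.3),
$$
\rho^{DR}=\Phi(\zeta_\gamma,1)\vee\Phi(1,\zeta_f)\vee\Phi\big(\sqrt{H/n},\sqrt{H/n}\big).
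$$
By Corollary 3.2(a), the first two terms are at most $h_n^{s-k}$, and the third equals $(H/n)^{(2s-k)/(2s+d)}$. Theorem 4.1 gives the rate, and comparing its two terms gives the threshold. The third term is attained by a quadruple with $J=H$. For that quadruple, and for the oracle term, the classes in the proof of Theorem 3.1(a) contain the true nuisance functions. $\square$
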